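# When Do Conditional Independence Tests Certify a Gaussian Graphical Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model can be checked through its likelihood or through the partial correlations that its graph sets to zero. We determine when the two checks are equivalent uniformly over all nonsingular covariance matrices. The classification covers undirected, bidirected and acyclic directed graphs, and LWF, AMP and multivariate regression chain graphs. The criterion is a chordality condition, supplemented for the last two types by a separation condition on parent sets. When it holds, the Kullback–Leibler distance to the model is bounded by a multiple of the largest conditional mutual information in a list of polynomial length. Testing this list then needs the optimal number of observations up to a constant factor. The constants depend on the graph but not on the distribution. When the criterion fails, there are nearly collinear distributions arbitrarily far from the model whose partial correlations are all arbitrarily close to those of a member of the model. At any sample size, a test that compares sample partial correlations with finitely many thresholds then has essentially trivial power against some alternative that the likelihood ratio test detects from $p+1$ observations on $p$ variables.

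*Key words and phrases.* Constraint-based selection, deviance, chordal graphs, covariance graphs, chain graphs, seemingly unrelated regressions.

## 1. Introduction

Graphical models are selected either by scoring their likelihoods or by testing conditional independences. The SIN method of Drton and Perlman (2008) takes the second route for five types of Gaussian graphical models. It controls the inclusion of false edges and avoids maximizing likelihoods that may be multimodal. Its authors ask how it compares with other selection methods.

The testing approach rests on an exact statement: a distribution that satisfies the Markov property belongs to the model. Data can only show that the Markov property holds approximately. This raises a quantitative question. If every independence implied by a graph nearly holds, must the model nearly fit?

We answer this question for all five types, and also for the multivariate regression (MVR) chain graphs of Cox and Wermuth (1996). Each graph falls into one of two cases. In the first, independence tests are as efficient as any test, up to a factor that does not depend on the distribution. In the second, no procedure based on thresholded partial correlations has a bounded loss of efficiency, however many conditioning sets it examines. The unfavourable distributions are nearly collinear, and Section 3.3 gives a numerical example.

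The closest earlier results concern discrete undirected models. Moussouris (1974) found a Markov distribution on the four-cycle that does not factorize. Geiger et al. (2006) proved that conditional independences characterize factorization, zero probabilities allowed, exactly for decomposable graphs. For Gaussian undirected models, Jog and Loh (2015) bound the distance to the model *from below* by a conditional mutual information. Our question is whether this bound can be reversed. Kenig and Suciu (2022) study approximate implications among independences. Uhler et al. (2013) study how often present edges have small partial correlations.

For models equivalent to an acyclic directed graph, the reverse bound is the classical chain rule for information. The new parts of the classification are the necessity statements and the positive results beyond this class. The latter include all chordal covariance graphs and a class of seemingly unrelated regressions.

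Section 2 defines the models and states the results. Section 3 treats undirected, bidirected and acyclic directed graphs, and Section 4 treats chain graphs. Section 5 derives the consequences for testing. The Appendix proves two auxiliary lemmas.

## 2. Gaussian graphical models

Let $Y\sim\mathcal N_p(\mu,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, with $\Sigma$ in the positive definite cone $\mathcal P$. We identify a model with its set $N(G)\subseteq\mathcal P$ of covariance matrices. Centered variables are regarded as vectors, with covariance as the inner product. The letter $c$ denotes positive constants that may change from line to line.

### 2.1. Six types of graphs

For an undirected graph (UG), $N(G)$ is defined by $(\Sigma^{-1})_{ij}=0$ for non-adjacent $i,j$. For a bidirected graph (BG), it is defined by $\Sigma_{ij}=0$ for non-adjacent $i,j$.

In a chain graph, order the chain components so that all arrows point forward. For a component $\tau$, let $X$ be the union of the earlier components, and write the regression on $Y_X$ as
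$$Y_\tau=BY_X+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega. \tag{2.1}$$
The model imposes the following restrictions for each $\tau$.

| Type | Non-adjacent $v,w\in\tau$ | $a\in X$, $v\in\tau$, no arrow $a\to v$ |
|---|---|---|
| LWF | $(\Omega^{-1})_{vw}=0$ | $(\Omega^{-1}B)_{va}=0$ |
| AMP | $(\Omega^{-1})_{vw}=0$ | $B_{va}=0$ |
| MVR | $\Omega_{vw}=0$ | $B_{va}=0$ |

The induced subgraph $G_\tau$ is read as a UG in the first two rows and as a BG in the third. An acyclic directed graph (ADG) is a chain graph with singleton components.

We say that $C$ *separates* $A$ and $A'$ if $Y_A\perp\!\!\!\perp Y_{A'}\mid Y_C$ throughout $N(G)$. This agrees with the usual graphical separation criteria; see Levitz et al. (2001) for AMP graphs and Richardson and Spirtes (2002) for MVR graphs. The proofs use only the definition just given.

### 2.2. Two measures of misfit

Let $\rho_{ij\mid C}$ be the partial correlation of $Y_i$ and $Y_j$ given $Y_C$, and let $\zeta_{ij\mid C}=\tanh^{-1}\rho_{ij\mid C}$ be its $z$-transform. The corresponding conditional mutual information is
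$$-\tfrac12\log(1-\rho_{ij\mid C}^2)=\log\cosh\zeta_{ij\mid C}.$$
Let $\mathcal I(G)$ be the set of triples $(i,j\mid C)$ for which $C$ separates $i$ and $j$. For a list $\mathcal L\subseteq\mathcal I(G)$, put
$$\zeta_{\mathcal L}(\Sigma)=\max_{\mathcal L}|\zeta_{ij\mid C}|,\qquad T_{\mathcal L}(\Sigma)=\log\cosh\zeta_{\mathcal L}(\Sigma), \tag{2.2}$$
where an empty maximum is zero. Write $T_G$ for $T_{\mathcal I(G)}$.

The likelihood measures misfit by
$$D_G(\Sigma)=\inf_{\Sigma_0\in N(G)}\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma_0)\big). \tag{2.3}$$
If $W$ is the sample covariance matrix with divisor $n$, then $2nD_G(W)$ is the deviance. A conditional mutual information is the Kullback–Leibler distance to the model defined by that one independence. Hence $T_{\mathcal L}\le T_G\le D_G$.

### 2.3. The classification

The *closure graph* of a chain component $\tau$ is the undirected graph on $\tau\cup\operatorname{pa}(\tau)$ obtained by dropping directions and joining all pairs in $\operatorname{pa}(\tau)$. For a nonempty connected set $K\subseteq\tau$, let $\partial K$ be the set of its neighbours in $\tau\setminus K$, and define
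$$\operatorname{pa}[K]=\bigcap_{v\in K}\operatorname{pa}(v)\quad\text{(AMP)},\qquad \operatorname{pa}[K]=\bigcup_{v\in K}\operatorname{pa}(v)\quad\text{(MVR)}.$$

**Definition 1.** The following graphs are called *tame*:

1. all ADGs;
2. chordal UGs and chordal BGs;
3. LWF chain graphs whose closure graphs are all chordal;
4. AMP and MVR chain graphs whose chain components are chordal and in which, for every connected subset $K$ of a component and every $w\in\partial K$,
$$\operatorname{pa}[K]\cap\operatorname{pa}(w)\ \text{ separates }\ \operatorname{pa}[K]\setminus\operatorname{pa}(w)\ \text{ and }\ \operatorname{pa}(w)\setminus\operatorname{pa}[K]. \tag{2.4}$$

**Theorem 2.** *Let $G$ be of one of the six types.*

*(a) If $G$ is tame, there are a list $\mathcal L\subseteq\mathcal I(G)$ and a constant $c_G$ such that*
$$T_{\mathcal L}(\Sigma)\le D_G(\Sigma)\le c_G\,T_{\mathcal L}(\Sigma)\qquad\text{for all }\Sigma\in\mathcal P. \tag{2.5}$$
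*The list has $O(p^4)$ members for AMP and MVR graphs, and one member per missing edge for the other types.*

*(b) If $G$ is not tame, then for every $M>0$ and all small $\delta>0$ there are $\Sigma_\delta\in N(G)$ and $\Sigma'_\delta\in\mathcal P$, with condition numbers $O(\delta^{-2})$, such that*
$$D_G(\Sigma'_\delta)\ge M,\qquad \max_{i,j,C}\big|\rho_{ij\mid C}(\Sigma_\delta)-\rho_{ij\mid C}(\Sigma'_\delta)\big|=O(\delta). \tag{2.6}$$
*The maximum is over all triples, whether or not they belong to $\mathcal I(G)$. The implied constants depend on $G$ and $M$.*

In case (b), $T_G(\Sigma'_\delta)=O(\delta^2)$. Thus no positive tolerance for the implied partial correlations gives any bound on $D_G$. Moreover, the worst ratio $D_G/T_G$ grows at least linearly in the permitted condition number.

Call a procedure *constraint-based* if it uses the data only through the indicators $1\{r_{ij\mid C}>t\}$. Here $r_{ij\mid C}$ ranges over all sample partial correlations, and $t$ ranges over a finite subset of $(-1,1)$ fixed in advance. The procedure may be adaptive and randomized, and the thresholds may depend on $n$. Examples are SIN with Holm's adjustment at fixed levels, and the PC and FCI algorithms with $z$-tests (Spirtes et al., 2000).

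**Theorem 3.** *Let $G$ be of one of the six types. Consider testing $\Sigma\in N(G)$ at level $\alpha\in(0,1/2)$ from $n\ge p+1$ independent observations.*

*(a) Let $G$ be tame and $\Sigma\notin N(G)$. The Bonferroni combination of the two-sided $t$-tests in $\mathcal L$ has power at least $1-\alpha$ at $\Sigma$ whenever $n\ge c_{G,\alpha}(1+1/D_G(\Sigma))$. No level $\alpha$ test has this power unless $n\ge c_\alpha/D_G(\Sigma)$.*

*(b) Let $G$ not be tame. For every $n$, every constraint-based level $\alpha$ test and every $\eta>0$, there is a $\Sigma$ at which that test has power at most $\alpha+\eta$, while a level $\alpha$ likelihood ratio test on $p+1$ observations has power at least $1-\alpha$.*

### 2.4. Remarks on the proofs

Let $d(\Sigma,\Sigma')$ be the least $t$ such that $e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma$. This is Thompson's metric. It is invariant under congruence and inversion, and it does not increase under marginalizing or conditioning. Put $d_G(\Sigma)=\min_{\Sigma_0\in N(G)}d(\Sigma,\Sigma_0)$ and $\psi(t)=\min(t,t^2)$.

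**Lemma 4.** *(i) For every triple, $|\zeta_{ij\mid C}(\Sigma')|\le|\zeta_{ij\mid C}(\Sigma)|+d(\Sigma,\Sigma')$.*

*(ii) We have $\psi(d_G)/6\le D_G\le2p\,\psi(d_G)$. Inequality (2.5) holds for some $c_G$ if and only if, for some $c$,*
$$d_G\le c\,\zeta_{\mathcal L}\quad\text{on }\mathcal P. \tag{2.7}$$

Necessity rests on the fact that partial correlations hardly change when a nearly exact linear relation is made more or less exact. Fix $F\subseteq V$ and $o\in F$. For $s>0$, let $E_s$ be one of the two linear maps of $\mathbb R^F$ given by
$$(E_sz)_o=z_o,\qquad (E_sz)_v=z_o+sz_v\quad(v\ne o), \tag{2.8}$$
$$(E_sz)_o=sz_o-\sum_{v\ne o}z_v,\qquad (E_sz)_v=z_v\quad(v\ne o). \tag{2.9}$$
Let $A_s=\operatorname{diag}(E_s,R)$, where $R$ is an invertible matrix indexed by $V\setminus F$.

**Lemma 5.** *For every compact $\mathcal K\subset\mathcal P$ there is a constant $c$, independent of $R$, such that*
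$$\big|\rho_{ij\mid C}(A_s\Gamma A_s^t)-\rho_{ij\mid C}(A_{s'}\Gamma A_{s'}^t)\big|\le c\,|s-s'|$$
*for all triples, all $\Gamma\in\mathcal K$ and all $s,s'\in(0,1]$. The same bound holds for the inverses of the two matrices.*

By *twins* we mean a family of pairs
$$\big(A_\delta\Gamma_\delta A_\delta^t,\ A_{\theta\delta}\Gamma_\delta A_{\theta\delta}^t\big), \tag{2.10}$$
or the family of their inverses. Here $\theta>0$ is fixed and $\Gamma_\delta$ stays in a compact subset of $\mathcal P$. Both members use the same $R=R_\delta$, whose singular values lie in $[c\delta,1/c]$. By Lemmas 4 and 5, Theorem 2(b) follows once we find, for every $M$, twins $(\Sigma_\delta,\Sigma'_\delta)$ with
$$\Sigma_\delta\in N(G),\qquad d_G(\Sigma'_\delta)>M\qquad\text{for all small }\delta. \tag{2.11}$$

## 3. Undirected, bidirected and acyclic directed graph models

### 3.1. Proof of sufficiency

Let $G$ be a well-numbered ADG. Minimizing (2.3) one conditional distribution at a time, and applying the chain rule for information, gives the classical identity
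$$D_G=\sum_{i<j,\ i\notin\operatorname{pa}(j)}\log\cosh\zeta_{ij\mid \operatorname{pa}(j)\cup\{1,\dots,i-1\}}. \tag{3.1}$$
This proves (2.5). A chordal UG has the same model as an ADG with the same adjacencies, so it is covered too.

Inversion maps the UG model onto the BG model with the same adjacencies, as in Kauermann (1996). It preserves $d$, and
$$\rho_{ij\mid C}(\Sigma^{-1})=-\rho_{ij\mid V\setminus(C\cup\{i,j\})}(\Sigma). \tag{3.2}$$
Hence (2.7) passes from chordal UGs to chordal BGs, with the conditioning sets complemented. ∎

### 3.2. Proof of necessity

**Lemma 6.** *For $m\ge4$ and $M>0$ there are $m\times m$ twins $(\Theta_\delta,\Theta'_\delta)$ of the form (2.10) with the following properties.*

*(i) $\Theta_\delta$ vanishes at the non-adjacent pairs of the cycle $1-2-\cdots-m-1$, and $(\Theta_\delta^{-1})_{1m}=0$.*

*(ii) Every positive definite $\Theta$ with $\Theta_{13}=\Theta_{24}=\Theta_{25}=\dots=\Theta_{2m}=0$ satisfies $d(\Theta,\Theta'_\delta)>M$.*

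*Proof.* Take a basis $\xi,e,f_1,\dots,f_{m-3},g$ of $\mathbb R^m$ and set
$$y_1=e+s\xi,\quad y_2=e,\quad y_3=f_1,\quad y_j=f_{j-2}-f_{j-3}\ \ (4\le j<m),\quad y_m=\delta g-f_{m-3}.$$
These are the rows of a matrix $A_s$ of type (2.8), with $F=\{1,2\}$ and $o=2$. Note that $y_3+\dots+y_m=\delta g$.

Put $L=e^M$ and $r=1-1/(2L^2)$. Define the inner product $\Gamma_\delta$ by giving $e$, $g$ and the $f_i$ unit length and setting
$$|\xi|^2=m,\qquad\langle e,g\rangle=r,\qquad\langle e,f_i\rangle=\delta r,\qquad\langle\xi,f_i\rangle=-r.$$
Choose $\langle\xi,g\rangle$ so that $\xi$ and $g$ have zero partial covariance given $e,f_1,\dots,f_{m-3}$. All remaining inner products are zero. At $\delta=0$ we get $\langle\xi,g\rangle=0$, and $\Gamma_0$ is positive definite because $r<1$ and $m>(m-3)r^2$. By continuity, $\Gamma_\delta$ stays in a compact subset of the positive definite cone for small $\delta$.

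Let $\Theta_\delta$ and $\Theta'_\delta$ be the Gram matrices of the $y_j$ at $s=\delta$ and $s=\theta\delta$. At $s=\delta$:

- $y_1$ is orthogonal to every $f_i$, hence to $y_3,\dots,y_{m-1}$;
- $y_2$ is orthogonal to $y_4,\dots,y_m$;
- non-consecutive members of $y_3,\dots,y_m$ are orthogonal.

Also $(\Theta_\delta^{-1})_{1m}=\delta^{-2}(\Gamma_\delta^{-1})_{\xi g}=0$. This proves (i).

For (ii), take $s=\theta\delta$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product in which the $y_j$ have Gram matrix $\Theta$. The zeros of $\Theta$ give
$$\delta\langle e,g\rangle_*=\langle y_2,y_3\rangle_*=\langle y_2-y_1,y_3\rangle_*=-\theta\delta\langle\xi,f_1\rangle_*.$$
If $d(\Theta,\Theta'_\delta)\le M$, it follows that $|\langle e,g\rangle_*|\le\theta L\sqrt m$. On the other hand,
$$4\langle e,g\rangle_*=|e+g|_*^2-|e-g|_*^2\ge2(1+r)/L-2L(1-r)\ge1/L.$$
The choice $\theta=1/(8L^2\sqrt m)$ gives a contradiction. ∎

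Now let $G$ be a UG or BG with a chordless cycle $1,\dots,m$, where $m\ge4$. Extend $\Theta_\delta$ and $\Theta'_\delta$ by an identity block. Use them as covariance matrices for a BG and as concentration matrices for a UG. Lemma 6 gives (2.11). ∎

### 3.3. Example: two four-cycles

Let $G$ be the UG $1-2-3-4-1$. For $a,b>0$ with $a^2+b^2<1$, put
$$\Sigma=\begin{pmatrix}1&a&0&-b\\a&1&b&0\\0&b&1&a\\-b&0&a&1\end{pmatrix}.$$
Then $\Sigma^{-1}=(2I-\Sigma)/(1-a^2-b^2)$, so $\Sigma\in N(G)$. Interchanging variables 1 and 2 gives a matrix $\Sigma'$ in the model of a different four-cycle.

The graph $G$ implies only two independences, and under $\Sigma'$ the corresponding partial correlations are $\pm b$. The member of $N(G)$ that agrees with $\Sigma'$ on the diagonal and on the edges is block diagonal. Therefore
$$T_G(\Sigma')=-\tfrac12\log(1-b^2),\qquad D_G(\Sigma')=-\log\Big(1-\frac{b^2}{1-a^2}\Big).$$
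Suppose that $n=50$ observations give $W=\Sigma'$ with $a=0.99$ and $b=0.1$. Both $z$-statistics then have absolute value $0.67$. The deviance is about $70$ on two degrees of freedom.

## 4. Chain graph models

### 4.1. LWF chain graphs

*Proof of sufficiency.* If all closure graphs are chordal, then $N(G)$ is the model of an ADG with the same adjacencies (Andersson et al., 1997). Thus (3.1) applies. ∎

*Proof of necessity.* Let the closure graph of $\tau$ have a chordless cycle of length $m\ge4$. Since $\operatorname{pa}(\tau)$ is complete in this graph, the cycle contains at most two parents, and two parents must be consecutive. Label the cycle so that $2,\dots,m-1\in\tau$.

Use the matrices of Lemma 6, extended by an identity block, as concentration matrices. Under $\Sigma_\delta$ the variables preceding $\tau$ are mutually independent, because $(\Theta_\delta^{-1})_{1m}=0$. The rows of the concentration matrix indexed by $\tau$ have the required zeros. Hence $\Sigma_\delta\in N(G)$.

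For any $\Sigma^*\in N(G)$, the inverse of its marginal on $X\cup\tau$ vanishes at all non-adjacent pairs with an endpoint in $\tau$. Its submatrix on the cycle therefore has the zeros in Lemma 6(ii). It follows that $d(\Sigma^*,\Sigma'_\delta)>M$. ∎

### 4.2. AMP and MVR chain graphs: proof of sufficiency

Fix a component $\tau$ and a covariance matrix for $Y_X$ in $N(G_X)$. Let $H$ be the span of $Y_X$, and let $U_v$ be the span of $Y_{\operatorname{pa}(v)}$. Define
$$V_v=U_v\quad\text{(AMP)},\qquad V_v=H\ominus U_v\quad\text{(MVR)}.$$
For connected $K\subseteq\tau$, let $P_K$ be the orthogonal projection onto $\bigcap_{v\in K}V_v$. Gaussian conditional independence amounts to the commutation of projections, as in the lattice models of Andersson and Perlman (1993). For both types, (2.4) therefore gives
$$P_wP_K=P_{K\cup\{w\}}\qquad(w\in\partial K). \tag{4.1}$$
The projections of distant vertices need not commute. The next lemma takes the place of simultaneous diagonalization.

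**Lemma 7.** *Assume (4.1). For connected $K$, let $\Pi_K$ be the orthogonal projection onto*
$$H_K=\{h: h\in V_v\text{ for all }v\in K,\ h\perp V_w\text{ for all }w\in\partial K\}.$$
*Then:*

*(i) $H_K\perp H_{K'}$ whenever $K\ne K'$ and $K\cup K'$ is connected;*

*(ii) $\Pi_K=\sum_{J\subseteq\partial K}(-1)^{|J|}P_{K\cup J}$;*

*(iii) $V_v=\bigoplus_{K\ni v}H_K$.*

*Proof.* In (i), one of the two sets contains a vertex in the boundary of the other.

By (4.1), the sum in (ii) equals $\prod_{w\in\partial K}(I-P_w)\,P_K$, with the factors $I-P_w$ in any order. This operator is symmetric, has range in $H_K$, and fixes $H_K$. Hence it is $\Pi_K$.

By (ii) and downward induction on $|K|$, the range of $P_K$ is spanned by the $H_{K'}$ with $K'\supseteq K$ connected. Together with (i), this gives (iii). ∎

Now let $\Omega\in N(G_\tau)$, and let $b=(b_v)\in\mathbb R^\tau\otimes H$ be arbitrary regression functions. Those permitted by $G$ form the subspace
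$$\mathcal M=\{b:b_v\in U_v\text{ for all }v\in\tau\}.$$
Distances are measured by the quadratic form $\Omega^{-1}\otimes I$.

For $A\subseteq\tau$, let $\Lambda_A$ be $(\Omega_{AA})^{-1}$ padded with zeros. Let $N_A$ be the projection onto $H\ominus\sum_{v\in A}U_v$, and put
$$q_A=\langle b,(\Lambda_A\otimes N_A)b\rangle.$$

For an AMP graph, let $\mathcal A$ list the maximal cliques of $G_\tau$ and the set $\partial K$ for each $K$ with $H_K\ne0$. For an MVR graph, let $\mathcal A$ list the sets $K$ with $H_K\ne0$. Taking traces in Lemma 7(ii) shows that $\mathcal A$ depends only on $G$. By Lemma 7(iii), $|\mathcal A|\le|\tau|(p+1)$.

**Lemma 8.** *If $G$ is tame, then $\operatorname{dist}(b,\mathcal M)^2\le\sum_{A\in\mathcal A}q_A$.*

*Proof.* Consider first an AMP graph. By Lemma 7(iii), $\mathcal M$ is the sum of the spaces $\mathbb R^K\otimes H_K$. This sum is orthogonal. If $K\cup K'$ is connected, this follows from Lemma 7(i). Otherwise the $K\times K'$ block of $\Omega^{-1}$ is zero.

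In the metric $\Omega^{-1}$, the squared length of the projection onto $\mathbb R^K$ is the quadratic form in the conditional density of $\varepsilon_K$ given $\varepsilon_{\tau\setminus K}$. By the Markov property, its matrix is $\Lambda_{K\cup\partial K}-\Lambda_{\partial K}$.

Take a junction tree of $G_\tau$, with cliques $Q$ and separators $S$ counted with multiplicity. The cliques that meet a connected set $K$ form a subtree with union $K\cup\partial K$. The edges of this subtree are those whose separators meet $K$. The factorization of decomposable densities (Lauritzen, 1996) gives
$$\Lambda_{K\cup\partial K}=\sum_{Q\cap K\ne\emptyset}\Lambda_Q-\sum_{S\cap K\ne\emptyset}\Lambda_S.$$
For a complete set $A$, parts (i) and (iii) of Lemma 7 give $\sum_{K\cap A\ne\emptyset}\Pi_K=I-N_A$. Hence the squared distance to $\mathcal M$ is the quadratic form
$$\Lambda_\tau\otimes I-\sum_K(\Lambda_{K\cup\partial K}-\Lambda_{\partial K})\otimes\Pi_K
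=\sum_Q\Lambda_Q\otimes N_Q-\sum_S\Lambda_S\otimes N_S+\sum_K\Lambda_{\partial K}\otimes\Pi_K. \tag{4.2}$$
Dropping the negative terms and using $\Pi_K\preceq N_{\partial K}$ proves the claim.

For an MVR graph, the annihilator of $\mathcal M$ is the sum of the spaces $\mathbb R^K\otimes H_K$. By the same argument, this sum is orthogonal for the dual form $\Omega\otimes I$. Therefore
$$\operatorname{dist}(b,\mathcal M)^2=\sum_K\langle b,(\Lambda_K\otimes\Pi_K)b\rangle,$$
and $\Pi_K\preceq N_K$ finishes the proof. ∎

We now prove (2.7) by induction on the number of components. A single component is covered by Section 3.1. Otherwise let $\tau$ be the last component, and note that $G_X$ is tame. The list $\mathcal L$ has three parts:

- the list for $G_X$;
- the list for $G_\tau$, with $X$ added to each conditioning set;
- for each $A\in\mathcal A$, the at most $p^2$ triples in a chain rule expansion of the mutual information $\iota_A$ between $Y_A$ and $Y_{X\setminus\operatorname{pa}(A)}$ given $Y_{\operatorname{pa}(A)}$, where $\operatorname{pa}(A)=\bigcup_{v\in A}\operatorname{pa}(v)$.

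Since $\iota_A=0$ on $N(G)$, all these triples belong to $\mathcal I(G)$. Their total number is $O(p^4)$.

Given $\Sigma$, replace $\Sigma_{XX}$ and $\Omega$ by nearest members of $N(G_X)$ and $N(G_\tau)$, and keep $B$. By induction and Section 3.1, the resulting matrix $\Sigma_1$ satisfies $d(\Sigma,\Sigma_1)\le c\,\zeta_{\mathcal L}(\Sigma)$. Lemma 4(i) then gives
$$z:=\zeta_{\mathcal L}(\Sigma_1)\le(1+c)\,\zeta_{\mathcal L}(\Sigma).$$

Under $\Sigma_1$, let $b_v$ be the regression of $Y_v$ on $Y_X$. If $\Xi_A$ is the Gram matrix of $(N_Ab_v)_{v\in A}$, then
$$1+q_A\le\det(I+\Omega_{AA}^{-1}\Xi_A)=e^{2\iota_A}\le(\cosh z)^{2p^2}\le\cosh^2(p^2z).$$
Lemma 8 yields $\operatorname{dist}(b,\mathcal M)\le|\mathcal A|^{1/2}\sinh(p^2z)$.

Replace $b$ by its projection onto $\mathcal M$, obtaining $\Sigma_2\in N(G)$. In suitable coordinates,
$$\Sigma_2=I,\qquad \Sigma_1=\begin{pmatrix}I&0\\\Delta&I\end{pmatrix}\begin{pmatrix}I&0\\\Delta&I\end{pmatrix}^t,$$
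where $\Delta$ has Frobenius norm $\operatorname{dist}(b,\mathcal M)$. Thus
$$d(\Sigma_1,\Sigma_2)\le2\log\big(1+|\mathcal A|^{1/2}\sinh(p^2z)\big)\le2|\mathcal A|^{1/2}p^2z.$$
The triangle inequality gives (2.7). ∎

### 4.3. AMP and MVR chain graphs: proof of necessity

Suppose first that a component has a chordless cycle of length at least four. Use the matrices of Lemma 6, extended by an identity block, as concentration matrices (AMP) or covariance matrices (MVR). Then $\Sigma_\delta\in N(G)$. For any member of $N(G)$, Lemma 6(ii) applies to the cycle block of $\Omega^{-1}$ or $\Omega$, respectively. This gives (2.11).

Suppose now that all components are chordal and that (2.4) fails. Choose a violating pair $K,w$ with $|K|$ minimal, lying in a component $\tau$. Put $J=\operatorname{pa}[K]\cap\operatorname{pa}(w)$, and let $U$ be the span of $Y_{\operatorname{pa}[K]}$.

*Step 1: making two parents nearly collinear.* There are $a\in\operatorname{pa}[K]\setminus J$ and $a'\in\operatorname{pa}(w)\setminus J$ such that $\rho_{aa'\mid J}\ne0$ for some member of $N(G_X)$.

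Along a perfect elimination ordering, each column of the Cholesky factor of a matrix with a chordal zero pattern is supported on a clique. Rescaling the columns therefore preserves the pattern. Apply this to each $\Omega^{-1}$ (AMP) or each $\Omega$ (MVR). We obtain $Y_X=\Phi z$, where $\Phi$ is invertible and $z$ has independent coordinates whose variances can be changed freely without leaving $N(G_X)$.

Expand the nonzero minor $\det\Sigma_{J\cup a,\,J\cup a'}$ by the Cauchy–Binet formula, as in Sullivant et al. (2010). Some column set $S$ then makes both $\Phi_{J\cup a,S}$ and $\Phi_{J\cup a',S}$ nonsingular. Give $z_i$ variance $1$ for $i\in S$ and variance $\epsilon^2$ otherwise. The same expansion, applied to this minor and to the two principal minors, shows that $1-\rho_{aa'\mid J}^2=O(\epsilon^2)$.

Let $(1-\delta^2)^{1/2}$ be the largest canonical correlation between $Y_{\operatorname{pa}[K]\setminus J}$ and $Y_{\operatorname{pa}(w)\setminus J}$ given $Y_J$. Then $0<\delta\le c\epsilon$, and by continuity $\delta$ takes every small positive value. The eigenvalues of $\operatorname{Cov}(Y_X)$ lie in $[c\delta^2,1/c]$.

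Let $x\in U$ be a corresponding unit canonical variate, orthogonal to $Y_J$. Let $x'$ be its projection onto $U_w$, and put $\xi=(x-x')/\delta$. Then $\xi$ is a unit vector orthogonal to $U_w$, and its projection onto $U$ is $\delta x$. Consequently,
$$|\langle\xi,u+h\rangle|\le\delta|u|\qquad(u\in U,\ h\in U_w). \tag{4.3}$$

*Step 2: using minimality.* For every member of $N(G_X)$, (4.1) holds for all connected sets smaller than $K$. Hence $P_K$ is a product of the $P_v$, $v\in K$, in a suitable order. Telescoping this product gives, for AMP graphs,
$$\operatorname{dist}(h,U)\le\sum_{v\in K}\operatorname{dist}(h,U_v)\qquad(h\in H). \tag{4.4}$$
For MVR graphs, $P_Kx=0$, and telescoping gives
$$x=\sum_{v\in K}x_v,\qquad x_v\in U_v,\quad|x_v|\le1. \tag{4.5}$$

*Step 3: the twins.* Let $F=K\cup\{w\}$ and $o=w$. Fix a spanning tree of $G_F$ rooted at $w$. Attach a standard normal variable to each tree edge, and take one further standard normal variable $g_0$. These variables are independent of each other and of $Y_X$. The variables outside $X\cup F$ are further independent standard normals. Let $\sigma\in(0,1]$.

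For an AMP graph, let $g_v$ be the sum of the edge variables on the path from $w$ to $v$. Put
$$Z_w=x'+g_0,\qquad Z_v=\xi+\sigma g_v\quad(v\in K),$$
and let $Y_F=E_sZ_F$ with $E_s$ from (2.8). At $s=\delta$,
$$Y_w=x'+g_0,\qquad Y_v=x+g_0+\delta\sigma g_v.$$
Here $x'\in U_w$ and $x\in U\subseteq U_v$, and the errors are Markov on the tree. The distribution thus belongs to $N(G)$.

For an MVR graph, let $g_v$ be the variable on the edge from $v$ towards the root, minus the variables on the other tree edges at $v$. Put
$$Z_w=\xi+\sigma g_0,\qquad Z_v=x_v+g_v\quad(v\in K),$$
and let $Y_F=E_sZ_F$ with $E_s$ from (2.9). At $s=\delta$,
$$Y_v=x_v+g_v,\qquad Y_w=-x'+\delta\sigma g_0-\sum_{v\in K}g_v.$$
The last sum involves only the tree edges at $w$. Non-adjacent vertices therefore have independent errors, and the distribution again belongs to $N(G)$.

In both cases, complete $Z$ by an orthonormal basis of the span of $Y_{V\setminus F}$. The vector $Z_F$ has bounded variances and a fixed nonsingular conditional covariance given $Z_{V\setminus F}$. Hence $\Gamma_\delta=\operatorname{Cov}(Z)$ stays in a compact subset of $\mathcal P$, and the values $s=\delta$ and $s=\theta\delta$ give twins.

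*Step 4: the second twin is far from the model.* Let $s=\theta\delta\le1$, and suppose that $\Sigma^*\in N(G)$ satisfies $d(\Sigma^*,\Sigma'_\delta)\le M$. Let $\pi$ be the projection onto $H$ that is orthogonal under $\Sigma^*$. Then $\pi Y_v\in U_v$ for $v\in\tau$, and $\pi\xi=\xi$. In the norm of $\Sigma'_\delta$, the operator $\pi$ has norm at most $e^M$. The constants below depend only on $p$ and $M$.

For an AMP graph, put $h=\pi Y_w\in U_w$, so that $|h|\le c$. For $v\in K$,
$$h+s\xi+s\sigma\,\pi g_v=\pi Y_v\in U_v.$$
Apply (4.4) under $\Sigma^*$ to the vector $h+s\xi$. We obtain $u\in U$ with
$$|u-h-s\xi|\le cs\sigma,\qquad|u|\le c. \tag{4.6}$$

For an MVR graph, put $u=\sum_{v\in K}\pi Y_v\in U$ and $h=-\pi Y_w\in U_w$. Then $u-h=s\xi+s\sigma\,\pi g_0$, so (4.6) holds again.

Combining (4.3) and (4.6) gives $\theta(1-c\sigma)\le c$, where we may take $c\ge1$. This is false for $\sigma=1/(2c)$ and $\theta=3c$. Hence (2.11) holds, and Theorem 2 is proved. ∎

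### 4.4. Example: differences between LWF and AMP chain graphs

Drton and Perlman (2008) illustrate both Markov properties with the graph $1\to3-4\leftarrow2$. Its closure graph is a four-cycle, so it is not tame as an LWF graph. It is tame as an AMP graph, because $1$ and $2$ are separated by the empty set.

The reverse also occurs. Take the components $1-2$ and $3-4-5$, with arrows $1\to3$, $1\to4$, $2\to4$ and $2\to5$. The closure graphs are chordal, so the LWF graph is tame. For the AMP graph, (2.4) fails with $K=\{3,4\}$ and $w=5$.

## 5. Consequences for testing and selection

We use the standard representation
$$\frac{r_{ij\mid C}}{(1-r_{ij\mid C}^2)^{1/2}}\ \overset d=\ \frac{N+\chi_{\nu+1}\sinh\zeta_{ij\mid C}}{\chi_\nu},\qquad\nu=n-|C|-2, \tag{5.1}$$
in which $N$ is standard normal and the three variables on the right are independent.

*Proof of Theorem 3(a).* By (2.5), some triple in $\mathcal L$ satisfies
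$$\sinh^2\zeta_{ij\mid C}=e^{2T_{\mathcal L}}-1\ge2D_G/c_G.$$
By (5.1), its $t$-test at level $\alpha/|\mathcal L|$ has power at least $1-\alpha$ once $\nu$ and $\nu\sinh^2\zeta_{ij\mid C}$ exceed a constant depending on $\alpha$ and $|\mathcal L|$.

Conversely, suppose that a level $\alpha$ test has power at least $1-\alpha$ at $\Sigma$. The data processing inequality gives
$$n\,\mathrm{KL}(\Sigma\,\|\,\Sigma_0)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}$$
for every $\Sigma_0\in N(G)$. Take the infimum over $\Sigma_0$. ∎

*Proof of Theorem 3(b).* For $p+1$ observations, the law of $\mathrm{KL}(W\|\Sigma)$ does not depend on the true $\Sigma$. Let $q$ be its $(1-\alpha)$-quantile. Rejecting when $D_G(W)>q$ is a likelihood ratio test of level $\alpha$.

By the proof of Lemma 4, the two events $D_G(W)\le q$ and $\mathrm{KL}(W\|\Sigma)\le q$ together imply $d_G(\Sigma)\le M:=2\psi^{-1}(6q)$. The test therefore has power at least $1-\alpha$ whenever $d_G(\Sigma)>M$. Take twins satisfying (2.11) for this $M$.

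Now fix $n$. Couple the samples from the two twins by applying $A_\delta$ and $A_{\theta\delta}$ to one sample from $\mathcal N(0,\Gamma_\delta)$. For inverted twins, apply the inverse transposes to one sample from $\mathcal N(0,\Gamma_\delta^{-1})$. The two sample covariance matrices, or their inverses, have the form $A_s\hat\Gamma_\delta A_s^t$, where the family $\hat\Gamma_\delta$ is tight in $\mathcal P$. By Lemma 5, all differences between corresponding sample partial correlations tend to zero in probability as $\delta\to0$.

By (5.1), the left side of that display lies in a given interval of length $\ell$ with probability at most $\ell\sqrt\nu$, whatever $\Sigma$ may be. Hence all threshold indicators agree with probability tending to one. The rejection probability at $\Sigma_\delta$ is at most $\alpha$, so that at $\Sigma'_\delta$ is at most $\alpha+\eta$ for small $\delta$. ∎

The coupling applies equally to selection. For fixed $n$, the graph returned by any constraint-based algorithm has asymptotically the same distribution under the two twins as $\delta\to0$.

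## 6. Concluding remarks

For six types of Gaussian graphical models, independence tests are uniformly as informative about fit as the likelihood, up to a factor depending on the graph, exactly when the graph is tame. For the remaining graphs, a model selected by such tests should also have its deviance examined when the variables are strongly collinear.

The conditioning sets matter even for tame graphs. Consider the UG on three vertices with the single edge $2-3$. Let the true concentration matrix have unit diagonal and entries $b,-b,a$ in positions $12,13,23$. The two partial correlations tested by SIN have absolute value $|b|$, whereas
$$D_G=-\tfrac12\log\big(1-2b^2/(1-a)\big),$$
which can be large for arbitrarily small $b$. The list in Theorem 2(a) removes this defect.

The results have three limitations. The constant $c_G$ has not been optimized, and for AMP and MVR graphs our bound can grow exponentially with the number of components. Theorem 3(b) concerns thresholded partial correlations, and some such restriction is necessary because their exact values determine the sample correlation matrix. Finally, although BGs and MVR graphs are ancestral graphs, we have not classified ancestral graphs in general.

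## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 4.* (i) By conditioning and marginalizing, it suffices to treat two variables. Scale them to have unit variance under $\Sigma'$. The ratio $\operatorname{Var}(Y_1+Y_2)/\operatorname{Var}(Y_1-Y_2)$ equals $e^{2\zeta(\Sigma')}$ under $\Sigma'$. Under $\Sigma$ it equals
$$\frac{1+\lambda\rho(\Sigma)}{1-\lambda\rho(\Sigma)},\qquad\lambda=\frac{2\sqrt{\Sigma_{11}\Sigma_{22}}}{\Sigma_{11}+\Sigma_{22}}\le1.$$
The two ratios differ by a factor of at most $e^{2d(\Sigma,\Sigma')}$, which proves (i).

(ii) If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\Sigma_0^{-1}\Sigma$, then
$$\mathrm{KL}(\Sigma\,\|\,\Sigma_0)=\tfrac12\sum_k(\lambda_k-1-\log\lambda_k).$$
Each term of the sum is at least $\psi(|\log\lambda_k|)/3$. Hence $\psi(d(\Sigma,\Sigma_0))\le6\,\mathrm{KL}(\Sigma\|\Sigma_0)$.

When $\lambda_k\le1$, the term is at most $\psi(|\log\lambda_k|)$. If $t=d(\Sigma,\Sigma_0)$, replacing $\Sigma_0$ by $e^t\Sigma_0\in N(G)$ puts all eigenvalues in $[e^{-2t},1]$. Thus $D_G\le2p\,\psi(d_G)$.

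The equivalence of (2.5) and (2.7) now follows from two elementary bounds: $\psi(t)/3\le\log\cosh t\le\psi(t)$, and $c\,\psi(t)\le\psi(ct)\le c^2\psi(t)$ for $c\ge1$. ∎

*Proof of Lemma 5.* Let $y_v$ be the rows of $A_s$, and equip $\mathbb R^V$ and its exterior powers with the inner products induced by $\Gamma$. Write $y_C=\bigwedge_{v\in C}y_v$. Then $\rho_{ij\mid C}$ is the cosine of the angle between $y_C\wedge y_i$ and $y_C\wedge y_j$.

We claim that for each $J\subseteq V$,
$$y_J=s^k\,\omega(s)\wedge\beta,$$
where $\beta\ne0$ is a multivector over $\mathbb R^{V\setminus F}$ that does not depend on $s$. The multivector $\omega(s)$ over $\mathbb R^F$ is affine in $s$, independent of $R$, and nonzero on $[0,1]$.

The claim is trivial if $J\cap F=\emptyset$. For (2.8), subtract one row in $J\cap F$ from the others and take $k=|J\cap F|-1$. For (2.9), take $k=1$ if $F\subseteq J$ and $k=0$ otherwise, since every proper subset of the rows of $E_0$ is linearly independent.

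Rescaling $\beta$ by a positive number does not change angles, so give it unit Euclidean length. The Euclidean length of $\omega(s)\wedge\beta$ is then that of $\omega(s)$, which is bounded away from zero. The norms induced by $\Gamma\in\mathcal K$ are uniformly equivalent to the Euclidean norm. Hence the direction of $y_J$ is Lipschitz in $s$, uniformly in $R$ and $\Gamma$. This proves the bound, and the statement for inverses follows from (3.2). ∎
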